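# THE COMPLEXITY OF SEQUENTIAL THREE-HYPOTHESIS TESTING FOR COMPOUND POISSON PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a compound Poisson process has a fixed, known arrival rate and one of three given mark distributions, and that the correct one is to be identified with the smallest sum of expected observation time and error probability. This is Wald's problem for independent and identically distributed observations. When the distributions are given as finite tables of rational numbers, computing the minimum Bayes risk to a prescribed number of binary digits is PSPACE-complete. Tests that are optimal to that many digits always have Boolean circuits of polynomial size if and only if PSPACE ⊂ P/poly. When the marks range over the positive integers and have rational generating functions, there is a single problem none of whose optimal tests is computable. With two hypotheses, small circuits and computable optimal tests always exist in the respective settings.

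## 1. Introduction

Consider a compound Poisson process

$$X_t=X_0+\sum_{m=1}^{N_t}Y_m,\qquad t\ge0, \tag{1.1}$$

whose arrivals $\sigma_1<\sigma_2<\cdots$ occur at a known rate $\lambda$ and whose marks $Y_1,Y_2,\ldots$ are positive integers. The mark distribution $\nu$ is given by one of the hypotheses

$$H_1:\nu=\nu_1,\quad\ldots,\quad H_M:\nu=\nu_M,$$

and the index $\Theta$ of the true one has prior distribution $\vec\pi$. A strategy $(\tau,d)$ stops the observation at time $\tau$ and selects $H_d$. Its Bayes risk and the minimum Bayes risk are

$$R(\vec\pi,\tau,d)\triangleq\mathbb E^{\vec\pi}\tau+\mathbb P^{\vec\pi}\{d\ne\Theta\},\qquad V(\vec\pi)\triangleq\inf_{(\tau,d)}R(\vec\pi,\tau,d). \tag{1.2}$$

The arrival times carry no information. Hence (1.2) is also the classical problem with i.i.d. observations, zero-one loss, and cost $c\triangleq1/\lambda$ per observation.

For $M=2$, the sequential probability ratio test is optimal (Wald and Wolfowitz, 1948). Peskir and Shiryaev (2000) and Dayanik and Sezer (2006) solved the two-hypothesis problems for simple and compound Poisson processes. In all of these problems, two thresholds describe the solution. For $M\ge3$, the stopping region is a union of convex sets (Arrow, Blackwell and Girshick, 1949; Wald and Wolfowitz, 1950). Dayanik, Poor and Sezer (2008) established this for compound Poisson processes and computed the sets by successive approximations. No comparably short description of these sets has been found, and much of the theory concerns asymptotically optimal substitutes; see Lorden (1977), Baum and Veeravalli (1994), and Dragalin, Tartakovsky and Veeravalli (1999). The difficulty is often attributed to the dimension of the posterior simplex, as in Wang (2015).

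Known hardness results use features that (1.2) lacks. Those of Papadimitriou and Tsitsiklis (1987) and Madani, Hanks and Condon (2003) concern controlled hidden Markov chains. Darwin and Kiefer (2022) study likelihood ratios of hidden Markov models. Liu (2026) obtains hardness from likelihoods that are specified implicitly by circuits, and Leshem (2026) from hypotheses that are infinite sets of parameters. In (1.2), the hypothesis never changes, the likelihoods are explicit, and the only choice before the final decision is when to stop.

We show that the obstruction is already present for $M=3$, where the simplex is a triangle. With $\lambda=100$, we prove the following.

1. If the mark distributions are finite tables of positive rational numbers, then computing $V(\vec\pi)$ to $b$ binary digits is PSPACE-complete. So is deciding whether to take the first observation, under the promise that one action is better by $2^{-b}$ (Corollary 4.2).
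2. In the same setting, $2^{-b}$-optimal tests always have circuits of size polynomial in $b$ and the length of the tables if and only if PSPACE ⊂ P/poly (Corollary 4.3). That inclusion would collapse the polynomial hierarchy.
3. There are three distributions on the positive integers, with full support and rational generating functions, and a rational prior, for which no optimal strategy is computable (Corollary 5.2).

The second statement excludes, under its complexity assumption, every three-hypothesis analogue of the probability ratio test that has polynomially many bits of parameters and can be run efficiently. It does so however long one is willing to spend finding the parameters. For two hypotheses, small circuits and computable optimal tests always exist (Proposition 2.3).

In the first two statements, the number of marks is part of the input and the errors are exponentially small. They are therefore consistent with approximation schemes such as those of Dayanik, Poor and Sezer (2008) and Chen and Goldberg (2026). The third statement uses infinitely many marks.

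Informally, the boundary of one convex stopping region is made to store the truth table of a computation. We place exponentially many posteriors on arcs $x_2=\text{const}\cdot x_3^{\alpha}$, a family of strictly convex curves that Bayesian updating preserves. A short chain of observations bends the stopping boundary so that it follows these arcs. Each decision to stop or continue there acts as a logical gate. Monniaux (2019, 2026) used a parabola in a similar way, to keep machine configurations distinguishable under convex hulls. We also borrow the quantified subset-sum problem (see Travers, 2006), the standard device of computing a Boolean function together with its negation, and the counter machines of Minsky (1967).

Section 2 formulates the computational problems and gives the upper bounds. Section 3 introduces a family of models whose optimality equation can be adjusted locally. Sections 4 and 5 treat finitely and infinitely many marks, and Section 6 discusses other Bayes risks. Proofs of auxiliary results are collected in the appendix.

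## 2. Problem description

Throughout, $\lambda$ is a positive integer. Let $p(y)\triangleq(\nu_1\{y\},\ldots,\nu_M\{y\})$. Products and quotients of vectors are coordinatewise, $|x|\triangleq\sum_i|x_i|$, and $\max x$ is the largest coordinate of $x$. The posterior $\Pi(t)$ is constant between arrivals. After the marks $y_1,\ldots,y_m$, it is proportional to $\vec\pi\,p(y_1)\cdots p(y_m)$.

Extend $V$ to $\mathbb R_+^M$ by positive homogeneity, and put $h(x)\triangleq|x|-\max x$. We use the following facts from Dayanik, Poor and Sezer (2008, Proposition 3.9, Remark 3.10, Corollaries 3.8 and 3.17). The function $V$ is concave and satisfies

$$V=\min\{h,C\},\qquad C(x)\triangleq c|x|+\sum_yV(p(y)x). \tag{2.1}$$

It is optimal to stop at $U_0\triangleq\inf\{t\ge0:V(\Pi(t))=h(\Pi(t))\}$ and select a most probable hypothesis.

Call $\Delta\triangleq h-C$ the *advantage* of continuing, and let $u\triangleq h-V=\Delta^+$. Then (2.1) becomes

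$$\Delta(x)=g(x)+\sum_yu(p(y)x), \tag{2.2}$$

where

$$g(x)\triangleq h(x)-c|x|-\sum_yh(p(y)x)=\sum_y\max\big(p(y)x\big)-\max x-c|x|. \tag{2.3}$$

**Lemma 2.1.** *If $\mathbb E^{\vec\pi}\tau<\infty$ and $d$ is a most probable hypothesis at time $\tau$, then*

$$R(\vec\pi,\tau,d)-V(\vec\pi)=\mathbb E^{\vec\pi}\Big[\Delta^+(\Pi(\tau))+\lambda\int_0^\tau\Delta^-(\Pi(t))\,dt\Big].$$

*Proof.* The generator of $\Pi$ maps $V$ to $\lambda(C-c-V)=\lambda\Delta^--1$. Apply Dynkin's formula and use $h=V+\Delta^+$. □

Thus every optimal strategy, randomized or not, continues where $\Delta>0$ and stops at once where $\Delta<0$. Let $V_m$ be the minimum Bayes risk with at most $m$ observations.

**Lemma 2.2.** *The rule $U_0\wedge\sigma_m$ has risk at most $V+2^{-\lfloor m/2\lambda\rfloor}$, and so this also bounds $V_m$ on the simplex. If $p'$ is another model with $\sum_y|p_i(y)-p_i'(y)|\le\eta$ for all $i$, and $|x|,|x'|\le1$, then*

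$$|\Delta(x)-\Delta'(x')|\le2^{1-\lfloor m/2\lambda\rfloor}+(m+3)\big(|x-x'|+(m+1)\eta\big).$$

A *finite model* consists of $\lambda$, written in unary, and a rational prior and finite table of rational probabilities $p(y)$, written in binary. The accuracy parameter $b$ is written in unary.

A test has *size at most $s$* if it takes at most $s$ observations, stops at time zero or at an arrival, and makes its stopping decisions by Boolean circuits that read the marks and have at most $s$ gates in total. It then selects a most probable hypothesis.

A strategy is *computable* if some algorithm, given a mark sequence of positive probability, returns $\mathbb P^{\vec\pi}\{\tau>\sigma_m\mid Y_1=y_1,\ldots,Y_m=y_m\}$ to within $1/3$. This weak requirement allows randomization and the use of arrival times.

**Proposition 2.3.** *(i) For finite models with any $M$, the numbers $V(\vec\pi)$ and $\Delta(\vec\pi)$ can be computed to within $2^{-b}$ in polynomial space.*

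*(ii) Every finite model with $M=2$ has a $2^{-b}$-optimal test of size polynomial in $b$ and the length of the model.*

*(iii) If $M=2$, the prior is rational, and the generating functions of $\nu_1,\nu_2$ are rational over $\mathbb Q$, then $U_0$ is computable.*

## 3. Models assembled from sites

In Sections 3 through 5, we take $M=3$ and $c=1/100$. Let $z\triangleq1/10$ and $\zeta\triangleq z^{20}$. For $k\in\{2,3\}$, write $\bar k\triangleq5-k$. The *cell* of *side* $k$ and *depth* $j\ge1$ is

$$\Big\{x:\ x_1=1,\quad \tfrac12\le z^{-100j}x_k\le2,\quad \tfrac1{200}\le x_{\bar k}\le\tfrac12\Big\}.$$

Its points are called *sites*. A site is *inner* if $x_{\bar k}\ge1/10$.

We specify a mark by its vector $p=p(y)$, and use three kinds.

- A *transition* from a site $x$ to a site $x'$ of the opposite side has $p=w\,x'/x$. It belongs to the cell of $x$.
- The four *hinges* of the cell $(k,j)$ have $p_1=w$, $p_{\bar k}=\zeta w$, and $p_k=wz^{-100j-r}$, for $r\in\{\pm10,\pm20\}$.
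- The six *fillers* are positive multiples of the permutations of $(1,\zeta,\zeta^2)$.

We call $w>0$ the *weight* of a transition or hinge. Every such mark has the side $k$ of its cell and satisfies

$$p_{\bar k}\le\zeta p_1\le\zeta^2p_k. \tag{3.1}$$

Consequently, every mark belongs to one of the two classes $\{p_2\le\zeta p_1\}$ and $\{p_1\le\zeta p_2\}$.

If there are no transitions or hinges, we give each filler the coefficient $1/(2+2\zeta+2\zeta^2)$. Otherwise, we change the six coefficients so that the sum of the vectors in each class stays the same. Put

$$P\triangleq\frac{2+\zeta}{2+2\zeta+2\zeta^2}\in(1-\zeta,1).$$

**Lemma 3.1.** *Take finitely or countably many transitions and hinges, of total probability at most $1/10$ under each hypothesis. The filler coefficients are then uniquely determined and at least $1/4$, and the marks form a model. At every site $x$ of side $k$, the following hold.*

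*(i) If $x$ is inner, then $u(x)=\Delta(x)\ge1/20$.*

*(ii) Only the transitions belonging to the cell of $x$ contribute to the sum in (2.2). For all other marks of side $k$, we have $p_kx_k/p_1\notin[10^{-3},10^3]$.*

*(iii) There is an affine function $A_k$, depending only on the model and $k$, such that*

$$g(x)=A_k(x_{\bar k})-cx_k+\sum_{y\text{ of side }k}\big(p_k(y)x_k-p_1(y)\big)^+. \tag{3.2}$$

*Moreover, $A_3(x_2)=(P-c)x_2-(1+c-P)$ in every such model.*

The hinges allow us to change $g$ on one cell without changing it on any other.

**Lemma 3.2.** *Suppose that the four hinges of the cell $(k,j)$ are present, and let $\beta_0,\beta_1\in\mathbb R$. There are changes $\gamma_r$ of their weights, linear in $(\beta_0,\beta_1)$ with fixed rational coefficients, that have the following effect whenever the new weights are positive. The function $\beta_0+\beta_1z^{-100j}x_k$ is added to $g$ on this cell. The values of $g$ on all other cells, the functions $A_2,A_3$, and the fillers are unchanged.*

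*Proof.* Solve the two nonsingular systems

$$\sum_{r>0}\gamma_r=-\beta_0,\quad\sum_{r>0}\gamma_rz^{-r}=\beta_1,\qquad\text{and}\qquad\sum_{r<0}\gamma_r=\beta_0,\quad\sum_{r<0}\gamma_rz^{-r}=-\beta_1.$$

The sum of the four vectors is preserved, and hence so are the fillers and $A_2,A_3$. On the cell $(k,j)$, exactly the hinges with $r>0$ give positive terms in (3.2). On any other cell of side $k$, either all four do or none does. □

## 4. Finitely many marks

We consider quantified Boolean formulas $\Phi(e_1,\ldots,e_L)$ in prenex form, with $L\ge0$ free variables. Truth of closed formulas is PSPACE-complete. Moreover, the words of length $L$ in any PSPACE language are the satisfying assignments of such a formula of length polynomial in $L$ (Stockmeyer and Meyer, 1973; Arora and Barak, 2009, Section 4.2).

**Theorem 4.1.** *From $\Phi$ one can compute, in polynomial time, an integer $b$ in unary, a finite model with $M=3$, $\lambda=100$ and all probabilities positive, and marks $y_{i,0},y_{i,1}$, $1\le i\le L$, with the following property. For every $e\in\{0,1\}^L$, the vectors $x^{(m)}\triangleq\vec\pi\,p(y_{1,e_1})\cdots p(y_{m,e_m})$ satisfy $\Delta(x^{(m)})\ge2^{-b}$ for $m<L$, and*

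$$\Delta(x^{(L)})\ge2^{-b}\ \text{ if }\Phi(e)\text{ is true},\qquad\Delta(x^{(L)})\le-2^{-b}\ \text{ if }\Phi(e)\text{ is false}.$$

**Corollary 4.2.** *For finite models with $M=3$ and $\lambda=100$, computing $V(\vec\pi)$ to within $2^{-b}$ is PSPACE-complete under polynomial-time reductions. So is distinguishing $\Delta(\vec\pi)\ge2^{-b}$ from $\Delta(\vec\pi)\le-2^{-b}$.*

*Proof.* Take $L=0$ in Theorem 4.1, and use $V=h-\Delta^+$ and Proposition 2.3(i). □

**Corollary 4.3.** *All finite models with $M=3$ and $\lambda=100$ have $2^{-b}$-optimal tests of size polynomial in $b$ and the length of the model if and only if* PSPACE ⊂ P/poly.

*Proof.* Suppose that such tests exist. Apply Theorem 4.1 to a formula defining the words of length $L$ in a PSPACE language. By Lemma 2.1 and homogeneity, a test that reaches the history of $x^{(m)}$ and takes the worse action there has excess risk at least $|\Delta(x^{(m)})|$. A $2^{-b-1}$-optimal test therefore observes all $L$ marks of each displayed history, and then continues exactly when $\Phi(e)$ is true. Its circuits decide the language.

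Conversely, the action of the rule attaining $V_m$ is a polynomial-space predicate of the model, $m$ in unary, and the history; see the proof of Proposition 2.3(i). If PSPACE ⊂ P/poly, this predicate has small circuits, and Lemma 2.2 finishes the proof. □

### 4.1. Shift circuits

A *shift circuit* is a sequence of functions $f_i=\hat f_i^{\,+}$ on $\mathbb Z$, for $1\le i\le n$, where

$$\hat f_1(s)=1-s^2,\qquad\hat f_i(s)=\sum_{(j,a)\in W_i}f_j(s+a)-\theta_i,\quad i\ge2. \tag{4.1}$$

Here $\theta_i\in\{0,\frac12,1\}$, and $W_i$ is a list of one or two pairs with $j<i$ and $a\in\mathbb Z$. The shifts $a$ are written in binary. Note that $f_1=\mathbf 1_{\{0\}}$.

**Lemma 4.4.** *From $\Phi$ one can compute, in polynomial time, a shift circuit and integers $a_{i,0},a_{i,1}$, $1\le i\le L$, such that $\hat f_n(\sum_ia_{i,e_i})$ equals $1/2$ if $\Phi(e)$ is true and $-1/2$ if it is false.*

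### 4.2. Proof of Theorem 4.1

Let $\ell$ be the length of the output of Lemma 4.4. Let $S$ be the sum of the absolute values of all its shifts, including the $a_{i,e}$. Every argument $s$ met in evaluating the circuit has $|s|\le S$. Let $K$ be the least odd integer with $2^K>2S$.

We shall fix a small $\varepsilon>0$ and then a much smaller $\delta>0$, both of the form $2^{-\mathrm{poly}(\ell)}$. The symbol $O(\delta^m)$ denotes a quantity bounded by $2^{\mathrm{poly}(\ell)}\delta^m$, where the polynomial may depend on the choice of $\varepsilon$ but not on that of $\delta$. We first build a model with real probabilities.

*Step 1: the gate sites.* Put

$$\alpha\triangleq z^{100(n+1)},\qquad\xi_j\triangleq c\alpha z^{-100j},$$

so that $\xi_{n+1}=c$. Include the four hinges of each cell $(3,j)$, $1\le j\le n$. Under $H_3$, let the hinge with $r=10$ have probability $\xi_{j+1}-\xi_j$, and let each of the other three have probability $c\alpha/n$.

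With only these marks and the fillers, (3.2) gives

$$g(x)=(P-c)x_2-\chi_j-\xi_j'x_3\qquad\text{on the cell }(3,j).$$

The sum of the probabilities $\xi_{i+1}-\xi_i$ telescopes, so $\xi_j-3c\alpha\le\xi_j'\le\xi_j$. Since every hinge has $p_1\le z^{80}p_3$, we also have $|\chi_j-c|\le2\zeta$. Define

$$G_j\triangleq\Big(1,\ \frac{\chi_j}{(1-\alpha)(P-c)},\ \frac{\alpha\chi_j}{(1-\alpha)\xi_j'}\Big).$$

Its coordinates are within one percent of those of $(1,\frac1{99},z^{100j})$. At $x=G_j$, we have

$$(P-c)x_2-\chi_j-\xi_j'x_3=0,\qquad\alpha(P-c)x_2-\xi_j'x_3=0. \tag{4.2}$$

For a site $x$, define the displaced point

$$x[s]\triangleq\big(1,\ x_2\exp(\alpha\delta s),\ x_3\exp(\delta s)\big).$$

By (4.2), the curve $s\mapsto G_j[s]$ is tangent at $G_j$ to the line on which the present $g$ vanishes.

*Step 2: the remaining sites and the links.* Introduce inner sites, each with $x_{\bar k}=1/5$ and $x_k=z^{100j}$, at distinct depths $j=n+2,n+3,\ldots$:

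- $B_2,\ldots,B_n$, all of side 2;
- $I_1,\ldots,I_L$, of alternating sides, with $I_L$ of side 2;
- $D_0,\ldots,D_{K-1}$, of alternating sides, with $D_0$ of side 2.

Put $I_{L+1}\triangleq G_n$. Finally, let $D_K$ be the site of side 3 at the next unused depth $j$, with $x_3=z^{100j}$ and $A_3(x_2)=cx_3$.

A *link* $x\to x'$ with shift $a$ and weight $w$ is the transition of weight $w$ from $x$ to $x'[a]$. Multiplication by its vector sends $x[s]$ to $w\,x'[s+a]$ for every $s$. We add the following links, where $\mu_i>0$ is chosen in Step 3.

| Link | Shifts | Weight |
|---|---|---|
| $I_i\to I_{i+1}$, $1\le i\le L$ | $a_{i,0}$ and $a_{i,1}$ | $\varepsilon$ |
| $G_i\to B_i$, $i\ge2$ | $0$ | $\varepsilon$ |
| $B_i\to G_j$, $(j,a)\in W_i$ | $a$ | $\varepsilon^{2(i-j)-1}$ |
| $G_i\to D_0$, $i\ge2$ | $S$ | $\delta\mu_i$ |
| $D_m\to D_{m+1}$, $0\le m<K$ | $0$ and $-2^m$ | $\varepsilon$ |

The first row supplies the marks $y_{i,e}$, and the prior is $I_1/|I_1|$.

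All displacements that occur satisfy $|s|\le2S+2^K$. For small $\varepsilon$ and $\delta$, the displaced points stay in their cells, inner sites stay inner, and Lemma 3.1 applies.

Along each curve $x[s]$, no term inside a positive part in (3.2) changes sign. For links belonging to the cell of $x$, the ratio $p_kx_k/p_1$ is a coordinate of the target site and is at most $1/2$. For the other marks, this follows from Lemma 3.1(ii). Hence $g(x[s])$ is a linear combination of $1$, $\exp(\alpha\delta s)$ and $\exp(\delta s)$.

*Step 3: an exact parabola from $K$ observations.* The site $D_K$ is the deepest one and has no outgoing link. The positive parts in (3.2) vanish on its cell, so that

$$\Delta(D_K[s])=\gamma\delta s+O(\delta^2),\qquad\gamma\triangleq\alpha(P-c)(D_K)_2-c(D_K)_3\ge c\alpha/2.$$

Since $0\le s+S<2^K$ for $|s|\le S$, it follows that, for such integers $s$,

$$\sum_{m=0}^{2^K-1}u(D_K[s+S-m])=\tfrac12\gamma\delta\,(s+S)(s+S+1)+O(\delta^2). \tag{4.3}$$

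Now apply (2.2) at $G_i[s]$, and apply it again at every inner site that appears. By Lemma 3.1(i) and (ii), for $i\ge2$,

$$\Delta(G_i[s])=\Lambda_i(s)+\sum_{(j,a)\in W_i}\varepsilon^{2(i-j)}u(G_j[s+a])+\delta\mu_i\varepsilon^K\sum_{m=0}^{2^K-1}u(D_K[s+S-m]), \tag{4.4}$$

where

$$\Lambda_i(s)\triangleq g(G_i[s])+\varepsilon g(B_i[s])+\delta\mu_i\sum_{m<K}\varepsilon^m\sum_{m'=0}^{2^m-1}g(D_m[s+S-m']).$$

For $i=1$, we have simply $\Delta(G_1[s])=\Lambda_1(s)\triangleq g(G_1[s])$. In all cases,

$$\Lambda_i(s)=v_{i0}+v_{i1}\exp(\alpha\delta s)+v_{i2}\exp(\delta s),$$

with $v_{i1}$ collecting the terms in $x_2$.

Let $v_i$ be the value of $v_{i1}$ at $\delta=0$. It does not depend on the $\mu_j$, and $v_{i1}=v_i+O(\delta)$. It differs from $(P-c)(G_i)_2$ by at most $\varepsilon$, so $v_i\ge c/2$. Set

$$\kappa_i\triangleq\tfrac12\alpha(1-\alpha)v_i,\qquad\mu_i\triangleq\frac{2\kappa_i}{\gamma\varepsilon^K}.$$

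By (4.3), the last term of (4.4) is then

$$\kappa_i\delta^2(s+S)(s+S+1)+O(\delta^3). \tag{4.5}$$

*Step 4: adjustment.* Consider the quadratic polynomials

$$q_1(s)\triangleq\kappa_1(1-s^2),\qquad q_i(s)\triangleq-\kappa_i(s+S)(s+S+1)-\kappa_1\varepsilon^{2(i-1)}\theta_i,\quad i\ge2.$$

Lemma 3.2, applied to the cell $(3,i)$, changes $v_{i0}$ and $v_{i2}$ freely. It changes neither $v_{i1}$ nor any other $\Lambda_j$. We use it to arrange that

$$v_{i0}+v_{i1}+v_{i2}=\delta^2q_i(0),\qquad\alpha v_{i1}+v_{i2}=\delta q_i'(0). \tag{4.6}$$

These adjustments are admissible. Without links, both left-hand sides vanish by (4.2). The links change them by at most $2^{\mathrm{poly}(\ell)}\varepsilon+O(\delta)$, and the hinge weights are at least $2^{-\mathrm{poly}(\ell)}$. Neither of these two polynomials depends on $\varepsilon$. We can thus fix $\varepsilon$, and then take $\delta$ small, so that no weight changes by more than half.

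Equations (4.6) say that $\Lambda_i$ and $\delta^2q_i$ have the same value and derivative at zero. They also give

$$\Lambda_i''(0)=\delta^2(\alpha^2v_{i1}+v_{i2})=-\alpha(1-\alpha)v_{i1}\delta^2+\delta^3q_i'(0)=\delta^2q_i''(0)+O(\delta^3).$$

The third derivative of $\Lambda_i$ is $O(\delta^3)$. Therefore,

$$\Lambda_i(s)=\delta^2q_i(s)+O(\delta^3),\qquad|s|\le S. \tag{4.7}$$

*Step 5: evaluation and rounding.* In (4.4), the parabola in (4.7) cancels the one in (4.5). Since $u=\Delta^+$, induction on $i$ gives

$$\Delta(G_i[s])=\kappa_1\varepsilon^{2(i-1)}\delta^2\hat f_i(s)+O(\delta^3) \tag{4.8}$$

at every argument met in the evaluation of the circuit. The error bound remains of the stated form, because taking positive parts is 1-Lipschitz and each gate has at most two inputs.

Fix $\delta$ so that the error for $i=n$ is at most $\frac14\kappa_1\varepsilon^{2(n-1)}\delta^2$. We have

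$$x^{(m)}=\frac{\varepsilon^m}{|I_1|}\,I_{m+1}\Big[\sum_{i\le m}a_{i,e_i}\Big].$$

Lemma 3.1(i) for $m<L$, and (4.8) with Lemma 4.4 for $m=L$, now give the required signs with a margin $2^{-\mathrm{poly}(\ell)}$.

There are polynomially many marks. Their probabilities are at least $2^{-\mathrm{poly}(\ell)}$ and can be computed to any polynomial number of digits in polynomial time. Round them to positive rationals that sum to one under each hypothesis. By Lemma 2.2, polynomially many digits suffice to preserve half of the margin. This completes the proof. □

**Remark 4.5.** For $M=2$, one can guess the test in Proposition 2.3(ii) and compute its risk with a #P oracle. Distinguishing $V(\vec\pi)\le v$ from $V(\vec\pi)\ge v+2^{-b}$ therefore lies in $\mathrm{NP}^{\#\mathrm P}$. It is not PSPACE-hard unless PSPACE $=\mathrm{NP}^{\#\mathrm P}$.

## 5. Marks with rational generating functions

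With infinitely many marks, the adjustments of Section 3 can be made exactly on infinitely many cells.

**Theorem 5.1.** *Let $S_+$ and $S_-$ be disjoint recursively enumerable sets of natural numbers. There is a model with $M=3$, $\lambda=100$, a positive rational prior, and mark distributions that have full support on the positive integers and generating functions rational over $\mathbb Q$, with the following property. We have $\Delta(\vec\pi)>0$, and for a computable sequence of marks $(y_m)$,*

$$\Delta(\vec\pi\,p(y_m))\ \begin{cases}>0,&m\in S_+,\\ <0,&m\in S_-,\\ =0,&\text{otherwise}.\end{cases}$$

**Corollary 5.2.** *For one such model, no optimal strategy is computable, and membership of a rational posterior in the stopping region $\{V=h\}$ is undecidable.*

*Proof.* Take $S_+$ and $S_-$ recursively inseparable. By Lemma 2.1, for every optimal strategy, the probability $\mathbb P^{\vec\pi}\{\tau>\sigma_1\mid Y_1=y_m\}$ is one on $S_+$ and zero on $S_-$. Approximating it to within $1/3$ would separate the two sets. Deciding membership in the stopping region would decide $S_+$. □

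The proof of the theorem uses a machine with one integer register. A *program* has finitely many states, each with a side in $\{2,3\}$. Some states are terminal and carry a sign $\pm1$. For nonterminal $q$ and $n\ge1$, the configuration $(q,n)$ has a successor $(q^+,n^+)$, where $q^+$ has the opposite side and $n^+$ is an integer. Both $q^+$ and $n^+/n\in\{1,2,3,\frac12,\frac13\}$ depend only on $q$ and $n\bmod6$.

**Lemma 5.3.** *There is a program, with a nonterminal initial state $\star$ of side 3 that is never a successor, whose run from $(\star,2^{2^m})$ ends in a terminal state of sign $\pm1$ if and only if $m\in S_\pm$.*

*Proof of Theorem 5.1.* Let $Q$ be a multiple of 6 that is at least the number of states. Number the states by distinct integers $0\le\iota(q)<Q$. Assign to $(q,n)$ the cell with the side $k$ of $q$ and depth $j(q,n)\triangleq Qn+\iota(q)$. Put $\rho\triangleq z^{600Q}$ and $\omega\triangleq\rho^2$.

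Let $\mathcal E$ be the ring of finite sums $\sum_rb_r(n)r^n$, where the $r$ are positive rationals and the $b_r$ are rational sequences of period 6. Members of $\mathcal E$ have rational generating functions over $\mathbb Q$. Those that decay geometrically have rational sums.

*Hinges and sites.* Give all four hinges of the cell of $(q,n)$ the weight $\eta\rho^n$, for a small rational $\eta>0$. At $x_k=z^{100j(q,n)}$, only hinges with register value at least $n$ contribute to (3.2). Summing geometric series shows that their contribution is $\eta C_q\rho^n$, with $C_q$ rational.

Define the site $x(q,n)$ by $x_k=z^{100j(q,n)}$ and $x_{\bar k}=\vartheta_q(n)$. Here $\vartheta_q(n)\triangleq1/5$ for $q\ne\star$, while $\vartheta_\star(n)$ solves

$$A_3(\vartheta_\star(n))-cz^{100j(\star,n)}+\eta C_\star\rho^n=0. \tag{5.1}$$

This is legitimate because $A_3$ does not depend on the marks still to be added. For small $\eta$, the sequence $\vartheta_\star\in\mathcal E$ stays close to $1/99$. The sites with $q\ne\star$ are inner.

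*Transitions.* Let $\varepsilon>0$ be small and rational. For nonterminal $q$, add the transition from $x(q,n)$ to $x(q^+,n^+)$ with weight

$$w_q(n)\triangleq\varepsilon\omega^n\vartheta_q(n).$$

Put $w_q\triangleq0$ for terminal $q$. The factor $\vartheta_q(n)$ clears the denominator in $x(q^+,n^+)/x(q,n)$. Since $6\mid Q$, all three coordinates of the transition vector belong to $\mathcal E$.

Let the prior be proportional to the inner site $x^0\triangleq(1,z^{100},\frac15)$. For every $n\ge1$, add a transition of weight $\varepsilon\omega^n$ from $x^0$ to $x(\star,n)$. Let $y_m$ be the one with $n=2^{2^m}$. For small $\eta$ and $\varepsilon$, Lemma 3.1 applies, and $\Delta(\vec\pi)>0$.

At $x(q,n)$, a transition contributes to the sum in (3.2) exactly when it has the same side and greater depth. Summing these terms gives

$$g(x(q,n))=\phi_q(n)+\varepsilon E_q(n),\qquad\phi_q(n)\triangleq A_k(\vartheta_q(n))-cz^{100j(q,n)}+\eta C_q\rho^n.$$

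Here $E_q\in\mathcal E$ does not depend on $\varepsilon$, and $E_q(n)=O(\omega^n)$. The filler coefficients and $A_2$ are rational, since they are obtained from sums of members of $\mathcal E$. Hence $\phi_q\in\mathcal E$. These sequences are bounded uniformly in small $\varepsilon$, and $\phi_\star=0$ by (5.1).

*Adjustment.* Put $\psi_q\triangleq\phi_q-\operatorname{sign}(q)$ for terminal $q$, and $\psi_q\triangleq\phi_q$ otherwise. Apply Lemma 3.2 to the cell of every $(q,n)$, with $\beta_1=0$ and

$$\beta_0=-\varepsilon E_q(n)-w_q(n)\,\psi_{q^+}(n^+).$$

This sequence belongs to $\mathcal E$ and is $O(\varepsilon\omega^n)$. For small $\varepsilon$, all hinge weights therefore remain positive. The adjustments do not affect one another or the functions $\phi_q$.

Define $D(q,n)\triangleq\Delta(x(q,n))-\psi_q(n)$. Every successor site is inner, so (2.2) and Lemma 3.1 give

$$D(q,n)=\begin{cases}\operatorname{sign}(q),&q\text{ terminal},\\ w_q(n)\,D(q^+,n^+),&q\text{ nonterminal}.\end{cases}$$

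The function $D$ is bounded, and $0<w_q(n)\le1/10$ for nonterminal $q$. Thus $D(q,n)$ has the sign of the terminal state reached from $(q,n)$, and it is zero if the run is infinite. Since $\psi_\star=0$ and $\vec\pi\,p(y_m)$ is a positive multiple of $x(\star,2^{2^m})$, Lemma 5.3 gives the asserted signs.

Finally, the marks consist of six fillers and finitely many families indexed by $n\ge1$, all with positive probabilities in $\mathcal E$. Label the fillers $1,\ldots,6$, and interleave the families in arithmetic progressions. The resulting distributions have full support and rational generating functions. □

## 6. Alternative Bayes risks

Dayanik, Poor and Sezer (2008) also consider the Bayes risk that charges for the number of arrivals instead of the elapsed time. Because $\mathbb E^{\vec\pi}N_\tau=\lambda\mathbb E^{\vec\pi}\tau$ in our models, we have

$$\mathbb E^{\vec\pi}\big[N_\tau+100\cdot\mathbf 1_{\{d\ne\Theta\}}\big]=100\,R(\vec\pi,\tau,d).$$

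The results of Sections 4 and 5 therefore hold for this risk, and for the discrete-time problem with cost $1/100$ per observation. The lower bounds extend to every $M>3$ by giving the additional hypotheses prior probability zero. They also apply to any larger class of problems, such as those with unequal arrival rates or general loss matrices. The polynomial-space upper bound has been proved here only for (1.2).

We have not determined whether every *finite* model with three hypotheses has a computable, exactly optimal test.

## Appendix: proofs of selected results

**Proof of Lemma 2.2.** Let $N^*$ be the number of observations taken by $U_0$. From every prior, $c\,\mathbb EN^*\le V\le1$, and hence $\mathbb P\{N^*>2\lambda\}\le1/2$. The Markov property gives $\mathbb P\{N^*>m\}\le2^{-\lfloor m/2\lambda\rfloor}$. Truncation at $m$ increases the risk by at most this probability.

Replacing $V$ by $V_m$ in the definition of $C$ thus changes $C(x)$ by at most $2^{-\lfloor m/2\lambda\rfloor}$. The resulting quantity is the least risk among rules taking between one and $m+1$ observations. Every such rule has total cost in $[0,m+2]$. The two joint measures of $(\Theta,Y_1,\ldots,Y_{m+1})$ differ in $\ell^1$ by at most $|x-x'|+(m+1)\eta$. Since $h$ is 1-Lipschitz, the second assertion follows. □

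**Proof of Proposition 2.3.** (i) Take $m=2\lambda(b+1)$. Starting from $V_0=h$, evaluate

$$V_{j+1}(x)=\min\Big\{h(x),\ c|x|+\sum_yV_j(p(y)x)\Big\}$$

by depth-first recursion. The depth is polynomial, and all numbers that occur have a common denominator of polynomial length. Apply Lemma 2.2.

(ii) As a function of $\pi_1$, the advantage is convex on $[0,\frac12]$ and on $[\frac12,1]$, and equals $-c$ at $0$ and $1$. Hence $\{\Delta>0\}$ is an interval, possibly empty. Among the posteriors that can occur within $m$ observations, take the smallest and largest in this interval. Both are rationals of polynomial length. The rule $U_0\wedge\sigma_m$ only compares the posterior with these two numbers.

(iii) The same convexity shows that $\Delta$ has at most two zeros. Store those that are rational in the program. At any other rational posterior, approximate $\Delta$ until its sign is known. This is possible by Lemma 2.2, since the mark distributions can be effectively approximated in $\ell^1$ by finite ones. □

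**Proof of Lemma 3.1.** The fillers in the class $\{p_2\le\zeta p_1\}$ have directions $(1,\zeta,\zeta^2)$, $(1,\zeta^2,\zeta)$ and $(\zeta,\zeta^2,1)$. If the other vectors in this class sum to $(m_1,m_2,m_3)$, then the reductions $r$ of the three coefficients must solve

$$\begin{pmatrix}1&1&\zeta\\1&\zeta&\zeta\\\zeta^2&\zeta&1\end{pmatrix}r=\begin{pmatrix}m_1\\m_2/\zeta\\m_3\end{pmatrix}\in[0,\tfrac1{10}]^3.$$

The matrix is nonsingular. The solution is within $10\zeta$ of $(m_2/\zeta,\ m_1-m_2/\zeta,\ m_3)$ in each coordinate, so the coefficients remain at least $1/4$. The other class is symmetric. The sum of all vectors remains $(1,1,1)$.

(i) In every vector $p(y)$, the two smaller coordinates are at most $\zeta$ times the largest. Therefore,

$$\sum_yh(p(y)x)\le\zeta|x|\sum_y\max p(y)\le3\zeta|x|.$$

At an inner site, $h(x)\ge1/10$ and $|x|\le2$. Hence $\Delta(x)\ge g(x)\ge1/20$.

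(ii) If one coordinate of a vector $x'$ is at least $10^3$ times each of the others, then $h(x')\le c|x'|\le C(x')$, and so $u(x')=0$. We check this condition for $x'=p(y)x$, where $x$ has depth $j$.

For a filler or a mark of side $\bar k$, we have $p_kx_k\le\zeta p_1$, and $p_{\bar k}x_{\bar k}/p_1$ is at most $\zeta$ or at least $1/(200\zeta)$. For a mark of side $k$ and depth $j'$, we have $p_{\bar k}x_{\bar k}\le\zeta p_1$, while

$$\frac{p_kx_k}{p_1}\in\begin{cases}[\frac12,2]\cdot z^{100(j-j')-r}&\text{for a hinge},\\ [\frac1{800},2]\cdot z^{100(j-j')}&\text{for a transition}.\end{cases}$$

This ratio is outside $[10^{-3},10^3]$, except for transitions with $j'=j$.

(iii) The same inequalities show that coordinate $k$ of $p(y)x$ can be the largest only for marks of side $k$. For those marks, coordinate 1 exceeds coordinate $\bar k$. Thus (2.3) gives (3.2), with

$$A_k(s)=\sum_y\max\{p_1(y),p_{\bar k}(y)s\}-1-c(1+s).$$

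No ratio $p_{\bar k}/p_1$ lies in $(\zeta,1/\zeta)$, so $A_k$ is affine on $[\frac1{200},\frac12]$. For $k=3$, the preserved class sums show that the displayed sum over $y$ equals $P+Ps$. □

**Proof of Lemma 4.4.** After adding existential variables, we may assume that the matrix of $\Phi$ is a conjunction of clauses with three literals each. List the free variables first and the others in the order of quantification. Let $a_{i,e}$ be the integer whose $r$th decimal digit counts the literals of clause $r$ that are made true by giving variable $i$ the value $e$.

For each clause $r$, append two innermost existential variables. Each contributes zero if false, and one in digit $r$ if true. Let $T$ have the digit 3 for every clause, and let $m$ be the total number of variables. No carries occur. Hence the original variables satisfy all clauses if and only if the appended ones can be chosen so that $\sum_{i\le m}a_{i,e_i}=T$.

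Choose $k$ with $2^k>T+\sum_i\max_ea_{i,e}$. The recursion

$$J_0=f_1,\qquad J_{r+1}(s)=J_r(s)+J_r(s-2^r)$$

produces $J_k=\mathbf 1_{[0,2^k)}$. At all sums $s$ that can occur, the functions

$$F_m(s)\triangleq f_1(s-T),\qquad\bar F_m(s)\triangleq J_k(s-T-1)+J_k(s-T+2^k)$$

are the indicators of $s=T$ and $s\ne T$.

If variable $i>L$ is existential, put

$$F_{i-1}(s)\triangleq F_i(s+a_{i,0})+\big(\bar F_i(s+a_{i,0})+F_i(s+a_{i,1})-1\big)^+,$$

$$\bar F_{i-1}(s)\triangleq\big(\bar F_i(s+a_{i,0})+\bar F_i(s+a_{i,1})-1\big)^+.$$

If it is universal, interchange $F$ and $\bar F$ in these formulas. By backward induction, $F_i$ and $\bar F_i$ are, at every partial sum, the zero-one truth values of the remaining formula and its negation. Each step uses three gates of the form (4.1). Finish with $\hat f_n\triangleq F_L-\frac12$. □

**Proof of Lemma 5.3.** For every partial recursive function $f$, there is a two-counter machine that, started at $(2^m,0)$, halts exactly when $f(m)$ is defined, and then holds $(2^{f(m)},0)$; see Minsky (1967, Chapter 14). Take $f=1$ on $S_+$, $f=0$ on $S_-$, and $f$ undefined elsewhere. Append instructions that read the output and enter a terminal state with the corresponding sign.

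Store the counters $(a,a')$ as $n=2^a3^{a'}$. Zero tests are determined by $n\bmod6$. Increments and decrements multiply $n$ by $2,3,\frac12$ or $\frac13$, and a decrement is made only when the counter is positive. Take two copies of every state, one for each side, and switch copies at every step. Finally, add a new initial state $\star$ of side 3 that leaves $n$ unchanged. □

## References

Arora, S. and Barak, B. (2009). *Computational Complexity: A Modern Approach*, Cambridge University Press, Cambridge.

Arrow, K. J., Blackwell, D. and Girshick, M. A. (1949). Bayes and minimax solutions of sequential decision problems, *Econometrica* **17**: 213–244.

Baum, C. W. and Veeravalli, V. V. (1994). A sequential procedure for multihypothesis testing, *IEEE Trans. Inform. Theory* **40**: 1994–2007.

Chen, Y. and Goldberg, D. A. (2026). Polynomial-time algorithm for optimal stopping with fixed accuracy, *Stochastic Systems*, doi:10.1287/stsy.2024.0075.

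Darwin, O. and Kiefer, S. (2022). On the sequential probability ratio test in hidden Markov models, arXiv:2207.14088.

Dayanik, S., Poor, H. V. and Sezer, S. O. (2008). Sequential multi-hypothesis testing for compound Poisson processes, *Stochastics* **80**: 19–50.

Dayanik, S. and Sezer, S. O. (2006). Sequential testing of simple hypotheses about compound Poisson processes, *Stochastic Process. Appl.* **116**: 1892–1919.

Dragalin, V. P., Tartakovsky, A. G. and Veeravalli, V. V. (1999). Multihypothesis sequential probability ratio tests, Part I: Asymptotic optimality, *IEEE Trans. Inform. Theory* **45**: 2448–2461.

Leshem, A. (2026). Computability limits of sequential hypothesis testing, arXiv:2605.02501.

Liu, Y. (2026). On the complexity of Bayesian signal processing, arXiv:2608.29840.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values, *Ann. Statist.* **5**: 1–21.

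Madani, O., Hanks, S. and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems, *Artificial Intelligence* **147**: 5–34.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs.

Monniaux, D. (2019). On the decidability of the existence of polyhedral invariants in transition systems, *Acta Informatica* **56**: 385–389.

Monniaux, D. (2026). The existence of polyhedral invariants is undecidable for linear systems, arXiv:2609.31146.

Papadimitriou, C. H. and Tsitsiklis, J. N. (1987). The complexity of Markov decision processes, *Math. Oper. Res.* **12**: 441–450.

Peskir, G. and Shiryaev, A. N. (2000). Sequential testing problems for Poisson processes, *Ann. Statist.* **28**: 837–859.

Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time, *Proc. 5th ACM Symposium on Theory of Computing*, pp. 1–9.

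Travers, S. (2006). The complexity of membership problems for circuits over sets of integers, *Theoret. Comput. Sci.* **369**: 211–229.

Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test, *Ann. Math. Statist.* **19**: 326–339.

Wald, A. and Wolfowitz, J. (1950). Bayes solutions of sequential decision problems, *Ann. Math. Statist.* **21**: 82–99.

Wang, J. (2015). Bayesian optimal sequential multi-hypothesis testing in exponential families, arXiv:1506.08915.
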